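\documentclass[a4paper]{article}
\usepackage[left=2.3cm,top=1.9cm,bottom=1in,right=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\RTD}{\mathcal R_{\mathrm{TD}}}
\newcommand{\GM}{\Gamma^{\mathrm M}}
\newcommand{\E}{\mathbb E}

\title{Optimality of Time Division for Broadcast Channels\\ beyond the Full Support Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a single-letter necessary and sufficient condition for the optimality of time division on every two-receiver discrete memoryless broadcast channel outside an explicit class, which we call split channels. An earlier characterization of Beigi requires each receiver to have a capacity achieving input of full support. For ours, one such receiver is enough, and when the capacities differ it is enough that optimal inputs of the two receivers share one letter. We extend the condition to any number of receivers, assuming full support for all but a strictly strongest and a strictly weakest one. Finally, we show that deciding the optimality of time division for split channels would determine the capacity region of every two-receiver broadcast channel.
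\end{abstract}

\section{Introduction}

A discrete memoryless broadcast channel with $K$ receivers is a conditional distribution $p(y_1,\dots,y_K|x)$ on finite alphabets. The sender holds an independent private message for each receiver, and the capacity region is the closure of the set of rates $(R_1,\dots,R_K)$ at which all messages can be decoded reliably. Only the marginals $p(y_k|x)$ affect this region, so we take the outputs to be independent given the input. When $K=2$ we write $Y,Z$ for $Y_1,Y_2$.

For two receivers, Marton~\cite{Marton} showed that for every $p_{UVWX}$ the non-negative pairs with
\begin{align}\label{eq:Marton}
R_1&\leq I(U,W;Y),\nonumber\\
R_2&\leq I(V,W;Z),\nonumber\\
R_1+R_2&\leq \min\{I(W;Y),I(W;Z)\}+I(U;Y|W)+I(V;Z|W)-I(U;V|W)
\end{align}
are achievable. We call the closure of the set of these pairs the \emph{Marton region}. Huang, Liu and Liu~\cite{HLL} recently proved that it can be smaller than the capacity region.

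The simplest way to use a broadcast channel is to serve one receiver at a time. Let $C_k$ be the capacity of $p(y_k|x)$. A receiver of capacity zero can be discarded, so we assume $C_k>0$. Time division then achieves
$$\RTD=\Big\{(R_1,\dots,R_K):\ \sum_k \frac{R_k}{C_k}\leq 1,\ R_k\geq 0\Big\},$$
and we say that it is \emph{optimal} if $\RTD$ is the capacity region.

Beigi~\cite{Beigi} determined when this happens for two receivers, each of which has a capacity achieving input distribution of full support. Under that assumption, time division is optimal exactly when the receivers can be numbered so that $C_1\geq C_2$ and\footnote{In the statement of \cite[Theorem 4]{Beigi}, ``$C_1<C_2$'' is a misprint for ``$C_1>C_2$'', as its proof shows.}
\begin{align}\label{eq:Beigi}
\frac{I(X;Y)}{C_1}\leq \frac{I(X;Z)}{C_2},\qquad \forall p_X.
\end{align}
He also showed by an example that this equivalence fails without the assumption.

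We replace~\eqref{eq:Beigi} by a condition that remains correct much more generally. Let $r_k^*$ be the output distribution of $p(y_k|x)$ under a capacity achieving input. We write $j\succeq k$ if $C_j\geq C_k$ and
\begin{align}\label{eq:main}
\frac{I(X;Y_j)}{C_j}+\frac{D(p_{Y_k}\|r_k^*)}{C_k}\leq 1,\qquad \forall p_X.
\end{align}
The only two-receiver channels that we exclude are the \emph{split} channels of Definition~\ref{def:split}. In a split channel each receiver has input letters that it cannot use at capacity, and yet all capacity achieving inputs, of either receiver, induce the same two output distributions. Our results can be summarized as follows.

\begin{theorem}\label{thm:informal} (Informal)
\begin{enumerate}
\item[(a)] For a two-receiver channel that is not split, time division is optimal if and only if $1\succeq 2$ or $2\succeq 1$. This covers every channel in which at least one receiver has a capacity achieving input of full support. It also covers every channel with $C_1\neq C_2$ in which capacity achieving inputs of the two receivers share a letter.
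\item[(b)] Let $K\geq 3$. Suppose that every receiver has a capacity achieving input of full support, except possibly one of strictly largest and one of strictly smallest capacity. Then time division is optimal if and only if the receivers can be numbered so that $1\succeq 2\succeq\dots\succeq K$.
\item[(c)] The capacity region of an arbitrary two-receiver channel can be recovered from the knowledge of which split channels have optimal time division.
\end{enumerate}
\end{theorem}

The formal statements are Theorems~\ref{thm:two}, \ref{thm:many} and~\ref{thm:split}. We show that (a) can fail for split channels, and that (b) can fail when a single intermediate receiver violates the assumption. For split channels we obtain only a multi-letter characterization (Proposition~\ref{prop:general}), and (c) explains the difficulty. Together with~\cite{HLL}, the construction behind (c) also gives a channel whose Marton region is $\RTD$ although time division is not optimal. So the method of~\cite{Beigi}, which derives necessary conditions from~\eqref{eq:Marton}, cannot settle all channels.

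Before~\cite{Beigi}, the question had been considered for degraded channels~\cite{GGA} and for binary-input symmetric-output channels of equal capacity~\cite{GNSW}. Nair and Xia~\cite{NairXia} found the sum capacity when the receivers form a more capable chain; this gives the ``if'' part of (b) when all capacities are equal. Time division under a covertness constraint is studied in~\cite{TanLee,SW}. The recent preprint~\cite{SL} describes the two-receiver capacity region as the closure of a union over auxiliary variables that obey a stationarity condition. Any description of the region gives an implicit test for time division, whereas~\eqref{eq:main} involves no auxiliary variables.

Our proofs use a dual expression for weighted sum rates. In the one-letter case it is a variant of the min-max and supporting hyperplane forms of Marton's bound in~\cite{GGA,GGNY,AGN}. The proof of (c) also compares a planted set with a sample from its posterior, an idea that we borrow from proofs of the spread lemma; see~\cite{MNSZ} and the references there.

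\section{Capacity achieving distributions}

Logarithms are natural, $h$ is the binary entropy function, $\bar\alpha=1-\alpha$ and $[n]=\{1,\dots,n\}$. We need the following standard facts; see~\cite[Section 4.5]{Gallager} or~\cite[Section 2]{Beigi}.

\begin{proposition}\label{prop:KKT}
Let $p(y|x)$ have capacity $C$. All capacity achieving inputs induce the same output distribution $r^*$. We have $D(p_{Y|x}\|r^*)\leq C$ for all $x$, with equality on the support of every capacity achieving input. Conversely, if $p_X$ satisfies $D(p_{Y|x}\|p_Y)\leq c$ for all $x$, with equality on $\supp(p_X)$, then $c=C$ and $p_Y=r^*$.
\end{proposition}

After deleting output letters that never occur, we may assume that $r^*$ is positive. For receiver $k$ and an input distribution $p$, put
$$I_k(p)=I(X;Y_k),\qquad D_k(p)=D(p_{Y_k}\|r_k^*),\qquad \mathcal K_k=\{x:\ D_k(x)=C_k\},$$
where $D_k(x)$ is the value of $D_k$ at the point mass on $x$. Then
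\begin{align}\label{eq:ID}
I_k(p)+D_k(p)=\sum_x p(x)D_k(x)\leq C_k,
\end{align}
with equality if and only if $\supp(p)\subseteq\mathcal K_k$.

\begin{definition}\label{def:split}
Receiver $k$ is \emph{full} if $\mathcal K_k=\mathcal X$. A two-receiver channel is \emph{split} if neither receiver is full and
\begin{align}\label{eq:split}
D_2(p)\leq D_1(p)\ \text{ whenever }\supp(p)\subseteq\mathcal K_1,\qquad
D_1(p)\leq D_2(p)\ \text{ whenever }\supp(p)\subseteq\mathcal K_2.
\end{align}
\end{definition}

A receiver with a capacity achieving input of full support is full. In particular, symmetric, deterministic and binary-input channels are full. By~\eqref{eq:ID}, if receiver $k$ is full then~\eqref{eq:main} reads $I_j/C_j\leq I_k/C_k$, which is Beigi's condition. If receiver $j$ is full then it reads $D_k/C_k\leq D_j/C_j$, an inequality that appears as a step in his proof.

\begin{proposition}\label{prop:notsplit}
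Each of the following implies that a two-receiver channel is not split.
\begin{enumerate}
\item[(i)] At least one receiver is full.
\item[(ii)] $C_1\neq C_2$ and $\mathcal K_1\cap\mathcal K_2\neq\emptyset$.
\item[(iii)] $C_1\neq C_2$ and $|\mathcal X|\leq 3$.
\item[(iv)] Some capacity achieving input of one receiver does not induce the optimal output distribution of the other.
\end{enumerate}
\end{proposition}

\begin{proof}
Case (i) is part of the definition. If the channel is split and $x\in\mathcal K_1\cap\mathcal K_2$, then~\eqref{eq:split} gives $C_1=D_1(x)=D_2(x)=C_2$. This proves (ii), and (iii) follows because $C_k>0$ forces $|\mathcal K_k|\geq 2$. If the channel is split and $p$ achieves $C_1$, then $\supp(p)\subseteq \mathcal K_1$ and so $D_2(p)\leq D_1(p)=0$. The same holds with the receivers exchanged, which proves (iv).
\end{proof}

We will also use a conditional version of $D_k$. Let $O$ be a vector of channel outputs. Suppose that each coordinate has been assigned a positive reference distribution, and let $q$ be their product. For a random variable $J$ put
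$$\Delta(O|J)=\sum_j p(j)D(p_{O|j}\|q)=\E\log\frac1{q(O)}-H(O|J),$$
and write $\Delta(O)$ when $J$ is constant. This quantity is non-negative and satisfies
\begin{align}\label{eq:rules}
\Delta(O|J,J')=\Delta(O|J)+I(J';O|J),\qquad \Delta(O,O'|J)=\Delta(O|J)+\Delta(O'|O,J).
\end{align}
In particular $\Delta(O|J)\leq\Delta(O|X)$ whenever $J-X-O$ is a Markov chain.

\section{Weighted sum rates}

Let $T=p(y,z|x)$ be any two-receiver channel and let $\mu\geq1$. Denote the maximum of $R_1+\mu R_2$ over the capacity region by $\Gamma_\mu(T)$, and over the Marton region by $\GM_\mu(T)$.

A \emph{scheme} of length $|\sigma|=n$ is a distribution $\sigma=p_{UVX^n}$ with $U,V$ finite. Let $\theta=(\alpha,r,s)$, where $\alpha\in[0,1]$ and $r,s$ are distributions on $\mathcal Y,\mathcal Z$. With the convention $0\cdot\infty=0$, define
$$F_\theta(\sigma)=I(U;Y^n)+\mu I(V;Z^n)-I(U;V)+\alpha D(p_{Y^n}\|r^{n})+(\mu-\alpha)D(p_{Z^n}\|s^{n}).$$

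\begin{proposition}\label{prop:dual}
We have
$$\GM_\mu(T)=\min_\theta\sup_{|\sigma|=1}F_\theta(\sigma),\qquad \Gamma_\mu(T)=\min_\theta\sup_{\sigma}\frac{F_\theta(\sigma)}{|\sigma|}.$$
Both formulas remain true if the minimum is replaced by the infimum over $\theta$ with positive $r,s$.
\end{proposition}

\begin{proof}
For a distribution $p_{UVWX}$ let
$$\Phi_\alpha=\alpha I(W;Y)+(\mu-\alpha)I(W;Z)+I(U;Y|W)+\mu I(V;Z|W)-I(U;V|W).$$
We first check that $\GM_\mu(T)=\sup_{p_{UVWX}}\min_\alpha\Phi_\alpha$. Adding $\mu-1$ times the second line of~\eqref{eq:Marton} to the third gives $R_1+\mu R_2\leq\min_\alpha\Phi_\alpha$. The pair that makes these two lines tight attains this value and satisfies the first line. It lies in the Marton region unless $R_1<0$, and in that case $\min_\alpha\Phi_\alpha\leq\mu\max_{p_X}I(X;Z)\leq\GM_\mu(T)$ anyway.

If $\sigma_w=p_{UVX|W=w}$, then
\begin{align}\label{eq:avg}
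\sum_w p(w)F_\theta(\sigma_w)=\Phi_\alpha+\alpha D(p_Y\|r)+(\mu-\alpha)D(p_Z\|s).
\end{align}
This proves ``$\leq$'' in the first formula. In the second, ``$\leq$'' follows from Fano's inequality, with $U,V$ the two messages of a code.

For the reverse inequalities, let $\gamma$ be the left side of either formula. Take finitely many schemes $\sigma_j$, of length one in the case of the first formula. We claim that for every probability vector $\lambda$,
\begin{align}\label{eq:claim}
\min_\alpha g(\lambda,\alpha)\leq\gamma,\qquad\text{where}\quad g(\lambda,\alpha)=\min_{r,s}\sum_j\lambda_j\frac{F_{(\alpha,r,s)}(\sigma_j)}{|\sigma_j|}.
\end{align}
For every $\alpha$, the inner minimum is attained when $r,s$ are the one-letter output distributions averaged over time and over $j$. Hence $g$ is continuous, affine in $\alpha$, and concave in $\lambda$.

For the first formula, \eqref{eq:claim} follows from~\eqref{eq:avg}. For the second, we may assume by continuity that $\lambda$ is rational. Since $F_\theta$ is additive under independent concatenation of schemes, it then suffices to treat a single scheme $\sigma$, say of length $n$. Let $r,s$ be its averaged output distributions. Concatenate $k$ independent copies of $\sigma$ and reorder the $N=kn$ positions by an independent uniform permutation $W$. Applying~\eqref{eq:avg} to the product channel $T^N$, and using $\GM_\mu(T^N)\leq N\Gamma_\mu(T)$, we get
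$$k\min_\alpha F_{(\alpha,r,s)}(\sigma)\leq N\Gamma_\mu(T)+D(p_{Y^N}\|r^N)+\mu D(p_{Z^N}\|s^N).$$
Both $p_{Y^N}$ and $r^N$ are constant on type classes. So if $\tau$ is the type of $Y^N$, the usual lower bound on the probability of a type class gives
$$D(p_{Y^N}\|r^N)\leq N\,\E D(\tau\|r)+|\mathcal Y|\log(N+1).$$
The type $\tau$ is supported in $\supp(r)$ and tends to $r$ in probability as $k\to\infty$, so this bound is $o(N)$. The same holds for $Z^N$, and~\eqref{eq:claim} follows.

By~\eqref{eq:claim} and the minimax theorem, there is an $\alpha$ with $g(\lambda,\alpha)\leq\gamma$ for all $\lambda$. Mixing $r$ and $s$ with weight $\epsilon$ of the uniform distribution increases $F_\theta(\sigma)/|\sigma|$ by at most $-\mu\log(1-\epsilon)$. On the compact convex set of such mixtures, the sum in~\eqref{eq:claim} is continuous and convex in $(r,s)$, and it is linear in $\lambda$. A second application of the minimax theorem therefore gives a $\theta$ with $F_\theta(\sigma_j)/|\sigma_j|\leq\gamma-\mu\log(1-\epsilon)$ for all $j$.

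Thus the sets $\{\theta: F_\theta(\sigma)/|\sigma|\leq\gamma+\delta\}$, indexed by the allowed schemes $\sigma$ and by $\delta>0$, have the finite intersection property. They are compact because $F_\theta(\sigma)$ is lower semicontinuous in $\theta$. A point common to all of them proves ``$\geq$'' and attains the minimum. Mixing it with the uniform distribution proves the last assertion.
\end{proof}

For the question of time division, the optimal $r$ and $s$ can be identified. This gives a multi-letter criterion with no assumption on supports.

\begin{proposition}\label{prop:general}
Let $C_1\geq C_2>0$ and $\mu=C_1/C_2$. Time division is optimal if and only if there is an $\alpha\in[0,1]$ such that
\begin{align}\label{eq:general}
F_{(\alpha,r_1^*,r_2^*)}(\sigma)\leq|\sigma|\,C_1
\end{align}
for all schemes $\sigma$. The Marton region equals $\RTD$ if and only if there is an $\alpha\in[0,1]$ such that~\eqref{eq:general} holds for all schemes of length one.
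\end{proposition}

\begin{proof}
Both regions contain $\RTD$, so the two properties mean $\Gamma_\mu(T)\leq C_1$ and $\GM_\mu(T)\leq C_1$. Proposition~\ref{prop:dual} gives the ``if'' parts. In the other direction it gives the required inequalities for some $\theta=(\alpha,r,s)$. Consider the one-letter schemes in which one of $U,V$ equals $X$ and the other is constant; these are the two branches of the code used in~\cite{Beigi}. They show that for all $p$,
\begin{align}\label{eq:tests}
\max\{I_1(p),\mu I_2(p)\}+\alpha D(p_Y\|r)+(\mu-\alpha)D(p_Z\|s)\leq C_1=\mu C_2.
\end{align}
Taking $p$ to achieve $C_1$ gives $r=r_1^*$ unless $\alpha=0$. Taking $p$ to achieve $C_2$ gives $s=r_2^*$ unless $\alpha=\mu$. In each exceptional case $F_\theta$ does not depend on the distribution in question.
\end{proof}

\section{Proof of the main result}

We now state parts (a) and (b) of Theorem~\ref{thm:informal} formally.

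\begin{theorem}\label{thm:two}
For a two-receiver channel with $C_1,C_2>0$ that is not split, the following are equivalent.
\begin{enumerate}
\item[(i)] Time division is optimal.
\item[(ii)] The Marton region equals $\RTD$.
\item[(iii)] $1\succeq2$ or $2\succeq1$.
\end{enumerate}
The implication (iii)$\Rightarrow$(i) holds for split channels as well.
\end{theorem}

\begin{theorem}\label{thm:many}
Let $K\geq3$ and $C_1\geq\dots\geq C_K>0$. Suppose that all receivers are full, except possibly receiver $1$ if $C_1>C_2$ and receiver $K$ if $C_K<C_{K-1}$. Then the following are equivalent.
\begin{enumerate}
\item[(i)] Time division is optimal.
\item[(ii)] Time division is optimal for every pair of receivers.
\item[(iii)] After a reordering of receivers of equal capacity, $k\succeq k+1$ for all $k<K$.
\end{enumerate}
\end{theorem}

In both theorems (i)$\Rightarrow$(ii) is immediate. We prove (ii)$\Rightarrow$(iii) for each theorem, and then (iii)$\Rightarrow$(i) for both at once.

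\bigskip
\noindent$(\Rightarrow)$ Assume (ii) of Theorem~\ref{thm:two}. Number the receivers so that $\mu=C_1/C_2\geq1$, and take $\alpha$ from Proposition~\ref{prop:general}. As in~\eqref{eq:tests}, for all $p$ we have
\begin{align}
I_1(p)+\alpha D_1(p)+(\mu-\alpha)D_2(p)&\leq C_1,\label{eq:A}\\
\mu I_2(p)+\alpha D_1(p)+(\mu-\alpha)D_2(p)&\leq \mu C_2.\label{eq:B}
\end{align}
If $\alpha=0$, then~\eqref{eq:A} says that $1\succeq2$. If $\alpha=\mu$, then $\mu=1$ and~\eqref{eq:B} says that $2\succeq1$.

Suppose that $0<\alpha<\mu$. For $p$ supported in $\mathcal K_1$ we substitute $I_1=C_1-D_1$ in~\eqref{eq:A} and obtain
$$D_2(p)\leq\frac{1-\alpha}{\mu-\alpha}D_1(p)\leq D_1(p).$$
For $p$ supported in $\mathcal K_2$ we substitute $I_2=C_2-D_2$ in~\eqref{eq:B} and obtain $\alpha D_1(p)\leq\alpha D_2(p)$. Thus~\eqref{eq:split} holds. Since the channel is not split, some receiver $j$ is full; call the other one $k$. Then $\mathcal K_1\cap\mathcal K_2\neq\emptyset$, and evaluating~\eqref{eq:split} at a common letter gives $C_1=C_2$. Moreover, $I_j(p)+D_k(p)\leq I_j(p)+D_j(p)=C_j$ for all $p$. Hence $j\succeq k$.

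Now assume (ii) of Theorem~\ref{thm:many}. Two receivers $j,k$ of equal capacity are both full, so for them $j\succeq k$ means that $I_j(p)\leq I_k(p)$ for all $p$. This relation is transitive, and by what we just proved any two such receivers are comparable. We can therefore sort each group of receivers of equal capacity into a chain. After this, receivers $2,\dots,K-1$ are still full. If $C_k>C_{k+1}$, the pair $k,k+1$ contains a full receiver because $K\geq3$. So it is not split, and the two-receiver case gives $k\succeq k+1$.

\bigskip
\noindent$(\Leftarrow)$ Let $K\geq2$. We show that time division is optimal whenever $1\succeq2\succeq\dots\succeq K$ and receivers $2,\dots,K-1$ are full. For $K=2$ the second requirement is empty.

Use $r_k^*$ as the reference distribution of $Y_k$, and put $g_k(x)=1-D_k(x)/C_k$. By~\eqref{eq:ID}, the relation $k\succeq k+1$ gives
\begin{align}\label{eq:one}
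\frac{D_{k+1}(p)}{C_{k+1}}-\frac{D_k(p)}{C_k}\leq\sum_xp(x)g_k(x),\qquad\forall p.
\end{align}
This inequality extends to blocks. Write $Y=Y_k$ and $Z=Y_{k+1}$, let $J-X^n-(Y^n,Z^n)$ be a Markov chain, and put $J_i=(J,Y^{i-1},Z_{i+1}^n)$. The Csisz\'ar sum identity~\cite[Section 2.3]{ElGamalKim} and~\eqref{eq:rules} give
$$\Delta(Z^n|J)-\Delta(Y^n|J)=\sum_{i=1}^n\big[\Delta(Z_i|J_i)-\Delta(Y_i|J_i)\big],\qquad \Delta(Z^n|J)\leq\sum_{i=1}^n\Delta(Z_i|J_i).$$
Multiply the first relation by $1/C_k$ and the second by $1/C_{k+1}-1/C_k\geq0$, and add them. Since $J_i-X_i-(Y_i,Z_i)$ is a Markov chain, we may apply~\eqref{eq:one} for each value of $J_i$. The result is
\begin{align}\label{eq:block}
\frac{\Delta(Y_{k+1}^n|J)}{C_{k+1}}-\frac{\Delta(Y_k^n|J)}{C_k}\leq\sum_{i=1}^n\E\, g_k(X_i),
\end{align}
where from now on $Y_k^n$ is the whole output block of receiver $k$.

Consider a sequence of codes with vanishing error probability and messages $M_1,\dots,M_K$. Let $M_{\geq k}=(M_k,\dots,M_K)$, with $M_{\geq K+1}$ constant. By Fano's inequality,
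$$nR_k-o(n)\leq I(M_k;Y_k^n|M_{\geq k+1})=\Delta(Y_k^n|M_{\geq k})-\Delta(Y_k^n|M_{\geq k+1}).$$
Divide by $C_k$, sum over $k$, and drop the term $-\Delta(Y_K^n)/C_K$. Using $\Delta(Y_1^n|M_{\geq1})\leq\Delta(Y_1^n|X^n)$ and~\eqref{eq:block}, we find
\begin{align*}
n\sum_k\frac{R_k}{C_k}-o(n)
&\leq\frac{\Delta(Y_1^n|X^n)}{C_1}+\sum_{k=1}^{K-1}\Big[\frac{\Delta(Y_{k+1}^n|M_{\geq k+1})}{C_{k+1}}-\frac{\Delta(Y_k^n|M_{\geq k+1})}{C_k}\Big]\\
&\leq\sum_{i=1}^n\E\Big[1-g_1(X_i)+\sum_{k=1}^{K-1}g_k(X_i)\Big]=n.
\end{align*}
The last step uses $g_2=\dots=g_{K-1}=0$. This completes the proof of both theorems.\qed

\section{Examples}

\subsection{One full receiver}

Our first example shows that~\eqref{eq:main} is needed in place of~\eqref{eq:Beigi} even for a degraded channel with a noiseless receiver. Let $X$ be a pair of bits and let $Y=X$. Let $Z$ be one of the two bits, selected by a fair coin that the receiver does not see. Then $C_1=2\log2$, $C_2=\log2$, receiver 1 is full, and $\mathcal K_2=\{00,11\}$. The relation $1\succeq2$ reads $H(X)\leq2H(Z)$, which holds by subadditivity and concavity of entropy. So time division is optimal. However, \eqref{eq:Beigi} fails for the uniform input, where its two sides are $1$ and $1/2$.

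The example in~\cite[Section 4]{Beigi} also satisfies $1\succeq2$. There $D_1(x)/C_1+D_2(x)/C_2=1$ for every letter $x$, and~\eqref{eq:main} follows from~\eqref{eq:ID}.

\subsection{An intermediate receiver that is not full}

We construct a channel with $C_1>C_2>C_3$, in which receivers 1 and 3 are full, such that time division is optimal for every pair of receivers but not for all three.

Let $\mathcal X=\{0,1,a,b,c,d\}$ and $\epsilon=1/10$. Put $f(0)=f(1)=0$, $f(a)=f(b)=1$ and $f(c)=f(d)=-1$. Given $X$, generate independent variables $B\in\{0,1\}$, $\Omega\in[6]$ and $\Xi\in\{\pm1\}$ as follows. The mean of $\Xi$ is $\epsilon f(X)$. If $X\in\{0,1\}$, then $B=X$ and $\Omega$ is uniform. If $X=a,b,c,d$, then $B$ is uniform and $\Omega$ is uniform on
$$\{1,2,5\},\quad\{3,4,5\},\quad\{1,3,5\},\quad\{2,4,5\},$$
respectively. By Proposition~\ref{prop:KKT}, applied to the uniform input on $\{0,1\}$, the channels to $(B,\Omega)$ and to $(B,\Xi)$ both have capacity $\log2$ and uniform optimal output. The first is full and the second is not.

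Use uniform reference distributions. For any input distribution let $\pi=\Pr[f(X)\neq0]$ and $\rho=\Pr[f(X)\neq f(X')]$, where $X'$ is an independent copy of $X$. Bounding relative entropy by the $\chi^2$ divergence gives
$$\Delta(\Xi)\leq\epsilon^2\pi^2,\qquad I(X;\Xi)\leq\frac{\epsilon^2\operatorname{Var}f(X)}{1-\epsilon^2}\leq\frac{2\rho}{99}.$$
On the other hand, $\Pr[\Omega=6]=(1-\pi)/6$, and the total variation distance between $p_{\Omega|x}$ and $p_{\Omega|x'}$ is at least $1/3$ when $f(x)\neq f(x')$. So Pinsker's inequality and the triangle inequality give
$$\Delta(\Omega)\geq\frac{\pi^2}{18},\qquad I(X;\Omega)\geq\frac12\,\E\, d_{\mathrm{TV}}(p_{\Omega|X},p_{\Omega|X'})^2\geq\frac{\rho}{18}.$$
Applying these bounds conditionally on each value of $B$, we conclude that
\begin{align}\label{eq:ex}
\Delta(B,\Xi)\leq\Delta(B,\Omega),\qquad I(X;B,\Xi)\leq I(X;B,\Omega),\qquad\forall p_X.
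\end{align}

Let $Y_1=(B,\Omega)$. Let $Y_2$ be $(B,\Xi)$ erased with probability $1/2$, and let $Y_3$ be $(B,\Omega)$ erased with probability $3/4$. An independent erasure multiplies $I_k$, $D_k$ and $C_k$ by the same factor. Since $I(X;B,\Omega)+\Delta(B,\Omega)=\log2$, it follows from~\eqref{eq:ex} that $1\succeq2$, $2\succeq3$ and $1\succeq3$. Thus time division is optimal for each pair.

Now let $Q=1,2,3$ with probabilities $\pi,\bar\pi/2,\bar\pi/2$, and define $X,U_2,U_3$ by the following table.
\begin{center}
\begin{tabular}{c|c|c|c}
 & $X$ uniform on & $U_2$ & $U_3$\\ \hline
$Q=1$ & $\{a,b,c,d\}$ & $(Q,f(X))$ & $Q$\\
$Q=2$ & $\{0,1\}$ & $(Q,X)$ & $Q$\\
$Q=3$ & $\{0,1\}$ & $(Q,X)$ & $(Q,X)$
\end{tabular}
\end{center}
Here $U_3$ is a function of $U_2$. Superposition coding with successive decoding~\cite[Chapter 5]{ElGamalKim} achieves
$$R_3=I(U_3;Y_3),\qquad R_2=I(U_2;Y_2|U_3),\qquad R_1=I(X;Y_1|U_2),$$
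provided that $R_3<I(U_3;Y_k)$ for $k=1,2$ and $R_2<I(U_2;Y_1|U_3)$. At $\pi=0$ we have $I(U_3;Y_k)=I(U_2;Y_k|U_3)=C_k/2$, so these conditions hold for small $\pi$. Given $Q=1$, the pair $(B,\Omega)$ is independent of $f(X)$, whereas $I(f(X);\Xi|Q=1)\geq\epsilon^2/2$. Also $\Delta(B,\Omega)\leq\pi^2/3$ by the $\chi^2$ bound. Therefore
$$(\log2)\sum_k\frac{R_k}{C_k}=I(X;B,\Omega)+I(U_2;B,\Xi|U_3)-I(U_2;B,\Omega|U_3)\geq\log2-\frac{\pi^2}{3}+\frac{\pi\epsilon^2}{2}.$$
For small $\pi>0$ this exceeds $\log2$, so time division is not optimal.

\subsection{Split channels}

We now embed an arbitrary two-receiver channel $T=p(y,z|x)$ in a split channel. As in the example of~\cite{Beigi}, each receiver gets its own set of letters, which the other receiver sees as pure noise. We add a third set of letters that carries $T$ together with two large private labels.

Fix $\mu\geq1$ and $t>0$. For positive distributions $r,s$ on $\mathcal Y,\mathcal Z$ put
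$$c_1=\max_xD(p_{Y|x}\|r),\qquad c_2=\max_xD(p_{Z|x}\|s),\qquad c=c_1+\mu c_2.$$
Call $(r,s,L)$ \emph{admissible} if $L\geq2$ is an integer with $\ell:=\log L\geq2c$. In that case set
$$C_1=(1+\mu)\ell+t,\qquad C_2=C_1/\mu,\qquad N=\lceil e^{C_1}\rceil.$$
The input alphabet of the channel $\widehat T=\widehat T(\mu,t,r,s,L)$ is the disjoint union of $\mathcal A_0=\mathcal X\times[L]\times[L]$ and two copies $\mathcal A_1,\mathcal A_2$ of $[N]$. Receiver 1 observes $(Y,A,E_1)$ and receiver 2 observes $(Z,B,E_2)$. Given the input, these six components are independent and are generated as follows.
\begin{itemize}
\item On input $(x,a,b)\in\mathcal A_0$ we have $Y\sim p_{Y|x}$, $Z\sim p_{Z|x}$, $A=a$ and $B=b$. On all other inputs $Y\sim r$, $Z\sim s$, and $A,B$ are uniform on $[L]$.
\item $E_k$ is the output of an $N$-ary erasure channel with erasure probability $1-C_k/\log N$. This erasure channel is fed the input letter if that letter lies in $\mathcal A_k$, and a uniformly random symbol otherwise.
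\end{itemize}

As reference distributions we take $r$ for $Y$, $s$ for $Z$, the uniform distribution for $A$ and $B$, and for $E_k$ its distribution under a uniform symbol. The uniform input on $\mathcal A_k$ induces the product of these references at receiver $k$. The divergence of a letter from this product is $C_k$ on $\mathcal A_k$, zero on $\mathcal A_{3-k}$, and at most $\ell+c_k<C_k$ on $\mathcal A_0$. By Proposition~\ref{prop:KKT}, the capacities of $\widehat T$ are indeed $C_1$ and $C_2$, the two products are $r_1^*$ and $r_2^*$, and $\mathcal K_k=\mathcal A_k$. Since $D_{3-k}$ vanishes on distributions supported in $\mathcal A_k$, the channel $\widehat T$ is split.

\begin{theorem}\label{thm:split}
Let $T$ be any two-receiver channel, $\mu\geq1$ and $t>0$.
\begin{enumerate}
\item[(i)] If time division is optimal for $\widehat T$ for some admissible $(r,s,L)$, then $\Gamma_\mu(T)\leq t$.
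\item[(ii)] If $\Gamma_\mu(T)<t$, then there are positive $r,s$ such that time division is optimal for $\widehat T$ for all large $L$.
\item[(iii)] If $\GM_\mu(T)<t$, then there are positive $r,s$ such that the Marton region of $\widehat T$ is $\RTD$ for all large $L$.
\end{enumerate}
In particular,
$$\Gamma_\mu(T)=\inf\big\{t>0:\ \text{time division is optimal for $\widehat T(\mu,t,r,s,L)$ for some admissible $(r,s,L)$}\big\}.$$
\end{theorem}

The numbers $\Gamma_\mu$ with $\mu\geq1$, for $T$ and for $T$ with its receivers exchanged, determine the capacity region of $T$. So this theorem gives part (c) of Theorem~\ref{thm:informal}.

Write $F_\theta$ for the functional of $T$, and $\widehat F_\alpha$ for the functional of $\widehat T$ with parameter $(\alpha,r_1^*,r_2^*)$. The difficulty is that the sender might gain from the choice of the positions at which $\mathcal A_0$ is used. The next lemma shows that the labels make this gain negligible. If the receivers cannot locate almost all of these positions, they lose too much label information. If they can, the scheme is essentially a scheme for $T$.

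\begin{lemma}\label{lem:key}
Let $(r,s,L)$ be admissible and $\eta=c/\ell$. Let $\gamma\geq0$ satisfy $\gamma+c\eta+2h(\eta)\leq t$. Suppose that $F_{(\alpha,r,s)}(\sigma)\leq|\sigma|\gamma$ for all schemes $\sigma$ for $T$ of length at most $n$. Then $\widehat F_\alpha(\widehat\sigma)\leq nC_1$ for all schemes $\widehat\sigma$ for $\widehat T$ of length $n$.
\end{lemma}

\begin{proof}
We omit the superscript $n$ on blocks. Let $\widehat\sigma=p_{UV\widehat X}$, let $S=\{i:\widehat X_i\in\mathcal A_0\}$, and let $m=\E|S|$. For vectors of outputs $O_1,O_2$ put
$$\Psi(U,V;O_1,O_2)=\Delta(O_1|U)-\bar\alpha\Delta(O_1)+\mu\Delta(O_2|V)-\alpha\Delta(O_2)-I(U;V).$$
With the complete outputs of the two receivers this equals $\widehat F_\alpha(\widehat\sigma)$. If each $O_k'$ is independent of $(U,V,O_k)$ given $\widehat X$, then~\eqref{eq:rules} implies
\begin{align}\label{eq:delete}
\Psi\big(U,V;(O_1,O_1'),(O_2,O_2')\big)\leq\Psi(U,V;O_1,O_2)+\Delta(O_1'|\widehat X)+\mu\Delta(O_2'|\widehat X).
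\end{align}
We apply this first with $O_k'=E_k$. Since $\Delta(E_1|\widehat X)+\mu\Delta(E_2|\widehat X)=(n-m)C_1$, it suffices to prove
\begin{align}\label{eq:goal}
\Psi_0:=\Psi\big(U,V;(Y,A),(Z,B)\big)\leq m\big[(1+\mu)\ell+t\big].
\end{align}
If $m=0$, then $\Psi_0=-I(U;V)\leq0$. So assume that $m>0$.

\medskip\noindent\emph{Step 1: estimating $S$.}
Using fresh independent randomness, draw $S_1$ from the conditional distribution of $S$ given $(U,A)$, and $S_2$ from that of $S$ given $(V,B)$. Then $\E|S_j|=m$, and hence $k_j:=\E|S\setminus S_j|=\E|S_j\setminus S|$. Put
$$G=S\cap S_1\cap S_2,\qquad\delta=\frac{\E|S\setminus G|}{m}\leq\frac{k_1+k_2}{m}.$$
Let $\Sigma=(S,A_S)$ and $\Sigma_1=(S_1,A_{S_1})$, where $A_S$ is the restriction of $A$ to $S$. Given $(U,\Sigma)$, the coordinates of $A$ outside $S$ are independent and uniform. Also, $(U,A,\Sigma_1)$ has the same distribution as $(U,A,\Sigma)$, and the pair $(\Sigma,\Sigma_1)$ determines $A$ on $S\cup S_1$. Thus
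$$H(A|U,\Sigma)=H(A|U,\Sigma_1)=(n-m)\ell,\qquad H(A|U,\Sigma,\Sigma_1)\leq(n-m-k_1)\ell.$$
Since $\Sigma-(U,A)-\Sigma_1$ is a Markov chain,
$$I(A;\Sigma|U)=I(A,\Sigma_1;\Sigma|U)\geq I(A;\Sigma|U,\Sigma_1)\geq k_1\ell.$$
It follows that $\Delta(A|U)=n\ell-H(A|U,\Sigma)-I(A;\Sigma|U)\leq(m-k_1)\ell$. In the same way $\Delta(B|V)\leq(m-k_2)\ell$. Removing $Y,Z$ by~\eqref{eq:delete} and dropping the non-positive terms of $\Psi$, we get
$$\Psi_0\leq cm+\Delta(A|U)+\mu\Delta(B|V)\leq m\big[(1+\mu)\ell+c-\delta\ell\big].$$
This proves~\eqref{eq:goal} if $\delta\geq\eta$. From now on $\delta<\eta\leq1/2$.

\medskip\noindent\emph{Step 2: moving the labels into the auxiliary variables.}
Let $U'=(U,A,S_1)$ and $V'=(V,B,S_2)$. By the construction of $S_1,S_2$ we have $\Delta(Y|U')=\Delta(Y|U,A)$, $\Delta(Z|V')=\Delta(Z|V,B)$ and
$$I(U';V')=I(U,A;V,B)=I(U;V)+I(A;V|U)+I(B;U,A|V).$$
Also $\Delta(Y,A)\geq\Delta(Y)$ and $\Delta(Z,B)\geq\Delta(Z)$. With $\Psi_1=\Psi(U',V';Y,Z)$, the rules~\eqref{eq:rules} and $\mu\geq1$ now give
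\begin{align}\label{eq:step2}
\Psi_0&\leq\Psi_1+\Delta(A|U)+I(A;V|U)+\mu\Delta(B|V)+I(B;U,A|V)\nonumber\\
&\leq\Psi_1+\Delta(A|U,V)+\mu\Delta(B|U,V,A)\nonumber\\
&\leq\Psi_1+(1+\mu)m\ell.
\end{align}
The last line uses $\Delta(A|\widehat X)=\Delta(B|\widehat X)=m\ell$.

\medskip\noindent\emph{Step 3: conditioning on $G$.}
Let $\Psi_2$ be obtained from $\Psi_1$ by conditioning all five terms on $G$. We have $I(U';V'|G)-I(U';V')=I(G;U',V')-I(G;U')-I(G;V')$. Hence
\begin{align*}
\Psi_1-\Psi_2&=\bar\alpha I(G;Y)+\alpha I(G;Z)-I(G;Y|U')-\mu I(G;Z|V')\\
&\qquad+I(G;U',V')-I(G;U')-I(G;V')\\
&\leq2H(G)-I(G;U')-I(G;V')\\
&\leq H(G|S_1)+H(G|S_2).
\end{align*}
Now $G\subseteq S_j$, $\E|G|=\bar\delta m$ and $\E|S_j\setminus G|=\delta m$. The entropy $H(G|S_j)$ is at most the cross entropy with the distribution that deletes each element of $S_j$ independently with probability $\delta$. This cross entropy is $mh(\delta)$, so
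\begin{align}\label{eq:step3}
\Psi_1\leq\Psi_2+2mh(\delta).
\end{align}

\medskip\noindent\emph{Step 4: using the hypothesis on $T$.}
The variables $U',V',G$ are generated from $(U,V,\widehat X,A,B)$ and fresh randomness. So $(U',V',G)-\widehat X-(Y,Z)$ is a Markov chain. Condition on $G=g$. All inputs at positions in $g$ then lie in $\mathcal A_0$, and their $\mathcal X$-components form, together with $U',V'$, a scheme for $T$ with outputs $Y_g,Z_g$. Under the conditional distribution we therefore have $\Psi(U',V';Y_g,Z_g)\leq\gamma|g|$; this is also true when $g$ is empty. By~\eqref{eq:delete}, the coordinates outside $g$ add at most $c\,\E\big[|S\setminus g|\,\big|\,G=g\big]$. Averaging over $g$ gives
\begin{align}\label{eq:step4}
\Psi_2\leq m(\gamma+c\delta).
\end{align}

Combining~\eqref{eq:step2}, \eqref{eq:step3} and~\eqref{eq:step4}, we obtain $\Psi_0\leq m[(1+\mu)\ell+\gamma+c\delta+2h(\delta)]$. Since $\delta<\eta\leq1/2$, this implies~\eqref{eq:goal}.
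\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
(i) Take $\alpha$ from Proposition~\ref{prop:general} for $\widehat T$. Given a scheme $\sigma=p_{UVX^n}$ for $T$, draw independent uniform labels $A^n,B^n$. Let $\widehat\sigma$ have auxiliary variables $(U,A^n)$ and $(V,B^n)$ and inputs $(X_i,A_i,B_i)$. Then
$$F_{(\alpha,r,s)}(\sigma)+n(1+\mu)\ell=\widehat F_\alpha(\widehat\sigma)\leq nC_1.$$
So $F_{(\alpha,r,s)}(\sigma)\leq nt$, and Proposition~\ref{prop:dual} gives $\Gamma_\mu(T)\leq t$.

(ii) Choose $\gamma$ with $\Gamma_\mu(T)<\gamma<t$. By Proposition~\ref{prop:dual} there are $\alpha$ and positive $r,s$ with $F_{(\alpha,r,s)}(\sigma)\leq|\sigma|\gamma$ for all $\sigma$. The constant $c$ does not depend on $L$, so $\eta\to0$ as $L\to\infty$. For large $L$, Lemma~\ref{lem:key} thus applies for every $n$, and time division is optimal by Proposition~\ref{prop:general}.

(iii) Repeat the proof of (ii) with $\GM_\mu(T)$ and schemes of length one.
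\end{proof}

We conclude that the three conditions of Theorem~\ref{thm:two} are all different for split channels. The second part below relies on the computer-assisted result~\cite[Theorem 5]{HLL}, which states that some finite channel $T$ has $\GM_1(T^2)>2\GM_1(T)$. No other result of this paper depends on it.

\begin{corollary}
\begin{enumerate}
\item[(i)] There is a split channel for which time division is optimal, but neither $1\succeq2$ nor $2\succeq1$.
\item[(ii)] There is a split channel whose Marton region is $\RTD$, but for which time division is not optimal.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $p(y|x)$ be a binary erasure channel and $p(z|x)$ a binary symmetric channel, both of capacity $C\in(0,\log2)$, and take $\mu=2$. It is known that $I(X;Y)\geq I(X;Z)$ for all inputs~\cite{GNSW}. So $\Gamma_2(T)=2C$ by Theorem~\ref{thm:two}.

For a Bernoulli($\epsilon$) input with $\epsilon\to0$, the information $I(X;Y)$ is of order $\epsilon\log(1/\epsilon)$, while $I(X;Z)=O(\epsilon)$. Fix $\epsilon$ so that $\kappa=I(X;Y)-2I(X;Z)>0$, and choose $t\in(2C,2C+\kappa)$. By Theorem~\ref{thm:split}(ii), time division is optimal for some $\widehat T(2,t,r,s,L)$.

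The average of $D(p_Z\|s)$ over the Bernoulli($\epsilon$) and Bernoulli($\bar\epsilon$) inputs is at least $\log2-H(Z)=C-I(X;Z)$. So one of these two inputs satisfies $I(X;Y)+2D(p_Z\|s)\geq2C+\kappa$. Use it in $\widehat T$ with an independent uniform label $A$ and a constant label $B$. This gives $I_1+2D_2\geq3\ell+2C+\kappa>C_1$, so $1\succeq2$ fails. The relation $2\succeq1$ fails because $C_2<C_1$.

(ii) The channel $T$ of~\cite{HLL} has $\GM_1(T)<\Gamma_1(T)$. Take $\mu=1$ and $t$ strictly between these two numbers. By Theorem~\ref{thm:split}(iii), some $\widehat T$ has Marton region $\RTD$. By Theorem~\ref{thm:split}(i), time division is not optimal for it.
\end{proof}

\end{document}
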